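# From Learning to Simultaneous Estimation: A Converse for Convex Families of Finite Information Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to learn is to estimate the errors of all candidate hypotheses from a single sample and then choose the hypothesis with the smallest estimate. For general families of distributions, such simultaneous estimation is known to be strictly harder than learning. We show that, in binary classification with a countable hypothesis class, it is no harder than proper learning, up to logarithmic factors, under three conditions. The family must be closed under mixing, be closed under reversal of the labels, and lie within Kullback–Leibler divergence $b<\infty$ of some fixed distribution. If a proper learner has expected excess error $\epsilon$ from $n$ samples, then some estimator has expected worst-case error $O(J^3\epsilon+J^2/\sqrt n)$ over all hypotheses from $O(J^2n)$ samples, where $J=\lceil\log_2(8nb)\rceil$. On a finite instance space $X$ one may take $b=\ln(2|X|)$, so the size of $X$ enters only through $\log\log|X|$.

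Under the same conditions, an improper learner for a finite class yields a weaker guarantee: the sample size is essentially the geometric mean of the learner's sample size and that of the union bound. We also show that classification and $L_1$ regression have the same minimax rate, up to logarithmic factors, over every convex, label-symmetric class of regression functions with a known input distribution. Examples show that convexity, label symmetry, properness, and the dependence on $b$ are each needed. The estimators come from a minimax argument, and we make no claim about computation.

# 1 Introduction

Suppose that a program examines a set of sensor records and selects a nearly optimal fault detector from a very large catalogue. An engineer may then have further questions. Which of the inexpensive detectors is best? How much worse is the one already installed? To answer every such question, one needs the error of every entry in the catalogue. This appears to be much more information than the name of one good entry, and one would expect it to require many more records. This paper gives general conditions under which it requires hardly more.

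## 1.1 Learning by Estimation

Buescher and Kumar [1] studied learning when the data come from an unknown member of a known family $\mathcal P$ of distributions and the hypothesis is to be chosen from a class $\mathcal H$. They proposed to learn by *simultaneous estimation*, that is, by estimating all of the errors from one sample by any procedure whatever. They characterized the problems solvable by estimators satisfying a smoothness condition.

The freedom to use any procedure matters. When $\mathcal P$ is unrestricted, a class of binary hypotheses is learnable exactly when its empirical errors converge uniformly ([2], [3]). For restricted families this equivalence fails [4], and other estimators can succeed where the empirical one does not. Recent work on such estimators includes [5] and [6].

## 1.2 The Converse Question

Does one lose anything by learning in this way? In general one does. Hopkins, Kane, Lovett, and Mahajan [7] constructed a learnable problem that has no simultaneous estimator, and they asked for natural assumptions on the family under which estimation is necessary for learning.

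The closest general converse that we know is due to Gupta, Hardt, Roth, and Ullman [8], who used multiplicative weights as in [9]. Working with statistical queries on a finite space $X$, they convert an agnostic learner into a procedure that answers all queries in a class to accuracy $\epsilon$. The conversion makes on the order of $\epsilon^{-2}\ln|X|$ adaptive calls to the learner. With a fresh sample for each call, the sample size grows by that factor. This changes the rate of convergence, and it is linear in the number of bits in an observation.

A related classical question is whether classification is easier than estimating the regression function [10, Section 6.7]. Yang [11] showed that the minimax rates agree under conditions that hold for the usual smoothness classes.

## 1.3 Contributions and Organization of this Paper

Our main result, Theorem 5.2, concerns binary classification with a countable class $\mathcal H$. The family $\mathcal P$ is assumed to be convex, closed under label reversal, and of information radius at most $b$. Write $\mathrm{Prop}(n)$ and $\mathrm{Est}(n)$ for the minimax risks of proper learning and of simultaneous estimation. With $J=\lceil\log_2(8nb)\rceil$, we prove that

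$$\mathrm{Prop}(n)\le 2\,\mathrm{Est}(n),\qquad \mathrm{Est}(8J^2n)\le 10J^3\,\mathrm{Prop}(n)+\frac{4J^2}{\sqrt n}.$$

Both parts of the factor $\epsilon^{-2}\ln|X|$ are thus replaced by powers of logarithms. For these families, the approach of [1] attains every polynomial learning rate up to $n^{-1/2}$ that any proper learner attains, apart from logarithmic factors. This gives a quantitative answer to the question in [7]. Theorem 5.1 is a version for arbitrary bounded losses, and Theorem 5.3 treats improper learners for finite classes.

Section 2 defines the risks and states the assumptions. Section 3 isolates the one ability of a learner that we use. Section 4 introduces "opaque" priors and shows that a learner forces them to be concentrated. Section 5 derives the theorems and gives the examples, and Section 6 lists what remains open. The longer proofs are in the Appendix.

# 2 Learning and Estimation

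## 2.1 Risks

Let $\mathcal P$ be a family of probability measures on a measurable space $S=X\times Y$. Let $\mathcal H$ be countable, and let each $h\in\mathcal H$ have a measurable loss $\ell_h:S\to[0,1]$. We write $\nu\ell$ for $\int\ell\,d\nu$, so that the error of $h$ is $P\ell_h$. For a finite signed measure $\nu$, put

$$\|\nu\|:=\sup_{h\in\mathcal H}|\nu\ell_h|.$$

A sample $\vec s(n)=(s_1,\dots,s_n)$ consists of independent draws from an unknown $P\in\mathcal P$.

**Definition 2.1.** *The risks of* simultaneous estimation *and of* proper learning *are*

$$\mathrm{Est}(n):=\inf_f\sup_{P\in\mathcal P}E\sup_{h\in\mathcal H}\big|f[\vec s(n),h]-P\ell_h\big|,$$

$$\mathrm{Prop}(n):=\inf_{\hat h}\sup_{P\in\mathcal P}\Big(E\,P\ell_{\hat h}-\inf_{h\in\mathcal H}P\ell_h\Big),$$

*where $f$ ranges over real-valued rules and $\hat h$ over rules that map $\vec s(n)$ to $\mathcal H$.*

The following two assumptions are in force except where an example says otherwise.

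**Assumption 2.1.** *$\mathcal P$ is convex.*

**Assumption 2.2.** *$\mathcal P$ has finite information radius: there are a probability measure $\mu$ and a number $1\le b<\infty$ with $D(P\|\mu)\le b$ for all $P\in\mathcal P$.*

Here $D$ is the Kullback–Leibler divergence. Assumption 2.1 says that pooling two admissible sources of data gives an admissible source. Assumption 2.2 holds with $b=\max\{1,\ln|S|\}$ for every family on a finite space. It holds with $b=\max\{1,\ln B\}$ if the densities $dP/d\mu$ are bounded by $B$.

## 2.2 Classification

In *classification*, $Y=\{0,1\}$, the hypotheses map $X$ to $\{0,1\}$, and $\ell_h(x,y)=|h(x)-y|$. Let $P^\dagger$ be the law of $(x,1-y)$ when $(x,y)$ has law $P$. Then $P^\dagger\ell_h=1-P\ell_h$. The next assumption is used only where it is named.

**Assumption 2.3.** *The problem is one of classification, and $P^\dagger\in\mathcal P$ whenever $P\in\mathcal P$.*

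For example, let $\mathcal Q$ be a convex family of distributions on $X$, and let $\mathcal P(\mathcal Q)$ contain every distribution whose $X$-marginal lies in $\mathcal Q$. This is the usual agnostic model, and it satisfies Assumptions 2.1 and 2.3.

In classification we define $\mathrm{Imp}(n)$ in the same way as $\mathrm{Prop}(n)$, except that the learner may output any classifier. Such a learner is called *improper*.

## 2.3 Other Conventions

Rules are jointly measurable in all of their arguments. They may be randomized and may depend on $\mathcal P$ and $\mathcal H$. Entropy $H$ and mutual information $I$ are in natural units.

We use three standard facts. First, by Pinsker's inequality, for measurable $\ell:S\to[0,1]$ and $a>0$,

$$|(P-P')\ell|\le\sqrt{D(P\|P')/2}\le a\,D(P\|P')+\frac1{8a}. \tag{1}$$

Second, for a finite mixture $\bar U=\sum_i\pi_iU_i$,

$$\sum_i\pi_iD(U_i\|\nu)=\sum_i\pi_iD(U_i\|\bar U)+D(\bar U\|\nu). \tag{2}$$

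Third, suppose that we optimize the expected loss, plus any known offset, over a fixed finite list $\mathcal A$, using empirical means from $n$ samples. By Hoeffding's lemma, the expected shortfall from the best member of the list is at most

$$\sqrt{\ln|\mathcal A|/(2n)}. \tag{3}$$

# 3 Finding Discrepancies

Suppose that someone proposes a distribution $P_0$. We may ask for one hypothesis whose error $P_0$ understates, or overstates, by nearly as much as possible.

**Definition 3.1.** *The* discrepancy risk *is*

$$\mathrm{Dis}(n):=\sup_{P_0\in\mathcal P,\ \sigma=\pm1}\ \inf_{\hat h}\ \sup_{P\in\mathcal P}\Big(\sup_{h\in\mathcal H}\sigma(P-P_0)\ell_h-E\,\sigma(P-P_0)\ell_{\hat h}\Big),$$

*where the $\mathcal H$-valued rule $\hat h$ knows $P_0$ and $\sigma$ and receives $n$ samples from $P$.*

**Lemma 3.1.** *Both $\mathrm{Prop}(n)$ and $\mathrm{Dis}(n)$ are at most $2\,\mathrm{Est}(n)$.*

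**Proof:** As in [1], substitute the estimates for the errors and optimize to arbitrary precision. □

Learners find discrepancies by means of label reversal, a familiar device (see [12]).

**Lemma 3.2.** *Under Assumption 2.3, $\mathrm{Dis}(n)\le2\,\mathrm{Prop}(n)$. If the rule in Definition 3.1 may output any classifier, the corresponding risk is at most $2\,\mathrm{Imp}(n)$.*

**Proof:** Let $R=(P^\dagger+P_0)/2$ if $\sigma=1$, and let $R=(P+P_0^\dagger)/2$ if $\sigma=-1$. Then $R\in\mathcal P$, and $n$ samples from $P$ suffice to simulate $n$ samples from $R$. Every classifier $g$ satisfies

$$R\ell_g=\tfrac12-\tfrac12\sigma(P-P_0)\ell_g.$$

Now run the learner on the simulated sample. □

For general losses it is enough to be able to list a finite cover of $\mathcal H$. In contrast with the empirical coverings of [1], we need not be told which member of the list approximates which hypothesis.

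**Lemma 3.3.** *Suppose that a rule maps $n$ samples to a list $\mathcal A\subseteq\mathcal H$ of at most $e^K$ hypotheses, and that $E\min_{h'\in\mathcal A}P|\ell_h-\ell_{h'}|\le\epsilon$ for every $P\in\mathcal P$ and $h\in\mathcal H$. Then, for every $n'\ge1$,*

$$\mathrm{Dis}(n+n')\le2\epsilon+\sqrt{K/(2n')}.$$

**Proof:** Build the list from a simulated sample of $R=(P+P_0)/2$, and note that $|(P-P_0)(\ell_h-\ell_{h'})|\le2R|\ell_h-\ell_{h'}|$. Then select from the list with $n'$ fresh samples and apply (3). □

# 4 Opaque Priors

A *prior* consists of a finite list $P_1,\dots,P_M\in\mathcal P$, with repetitions allowed, and a probability vector $\pi$. An index $\theta$ is drawn from $\pi$, and the samples are then drawn from $P_\theta$. We write $s$ for one such sample. The *mean* and the *spread* of the prior are

$$P_\pi:=\sum_i\pi_iP_i,\qquad v(\pi):=E\|P_\theta-P_\pi\|.$$

A *message* is a random element $W$ that is conditionally independent of the samples given $\theta$. Messages serve only in the analysis; the final estimator receives none. Let $\pi_W$ be the conditional law of $\theta$ given $W$, and abbreviate $P_{\pi_W}$ to $P_W$. By convexity, $P_W\in\mathcal P$.

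We have $I(W;s)=E\,D(P_W\|P_\pi)\le I(W;\theta)$, and (2) gives $I(\theta;s)\le b$. Hence, by (1), for every $a>0$,

$$E\|P_W-P_\pi\|\le\sqrt{I(W;s)/2}\le a\,I(W;\theta)+\frac1{8a}. \tag{4}$$

**Definition 4.1.** *Let $\Lambda$ be a positive integer. A prior is $\Lambda$-opaque if every message satisfies*

$$I(W;s)\le I(W;\theta)/\Lambda.$$

*We write $\omega(\Lambda)$ for the supremum of the spreads of all $\Lambda$-opaque priors.*

Opacity is a strong data processing inequality ([14], [15]): information about $\theta$ is of little use in predicting one sample.

The first lemma shortens a message at a cost of $\omega(\Lambda)$ in accuracy. It uses the convex envelope description of the information bottleneck ([15]–[17]). Decompositions in a similar spirit appear in [18].

**Lemma 4.1.** *For every prior and every finite-valued message $W$, there is a finite-valued message $V$, generated from $W$, such that*

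$$I(V;\theta)\le\Lambda\,I(W;s)\qquad\text{and}\qquad E\|P_W-P_V\|\le\omega(\Lambda).$$

**Proof:** See the Appendix.

The next lemma is where the learner enters. We repeatedly replace a message by an artificial sample from the distribution that it predicts. Opacity makes the information shrink geometrically, while the learner ensures that the spread decreases only slowly.

**Lemma 4.2.** *If the integers $T\ge2$ and $k\ge1$ satisfy $T^k\ge4nb$, then*

$$\omega(Tn)\le k\,\mathrm{Dis}(n)+\frac1{\sqrt{2n}}.$$

**Proof:** Fix a $Tn$-opaque prior and a number $r>\mathrm{Dis}(n)$. Put $W_0=\theta$. Given $W_j$, choose a sign $\sigma_j$ such that

$$\sup_h\sigma_j(P_{W_j}-P_\pi)\ell_h=\|P_{W_j}-P_\pi\|.$$

Draw an artificial sample $\vec z_j$ of $n$ independent points from $P_{W_j}$, and put $W_{j+1}=(\sigma_j,\vec z_j)$. Define

$$v_j=E\|P_{W_j}-P_\pi\|,\qquad\kappa_j=I(W_j;s).$$

Apply to $\vec z_j$ a discrepancy rule of risk at most $r$, with $P_0=P_\pi$ and sign $\sigma_j$. Since $P_{W_j}\in\mathcal P$, its output satisfies

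$$E\,\sigma_j(P_{W_j}-P_\pi)\ell_{\hat h}\ge v_j-r.$$

The pair $(\sigma_j,\hat h)$ is a function of $W_{j+1}$ and an independent random seed. Also, $E[\pi_{W_j}\mid W_{j+1}]=\pi_{W_{j+1}}$. Therefore

$$E\,\sigma_j(P_{W_{j+1}}-P_\pi)\ell_{\hat h}\ge v_j-r. \tag{5}$$

Because $\hat h\in\mathcal H$, the left side is at most $v_{j+1}$. Thus $v(\pi)=v_0\le v_k+kr$.

On the other hand,

$$I(W_{j+1};\theta)\le I(W_{j+1};W_j)\le\ln2+E\,D(P_{W_j}^n\|P_\pi^n)=\ln2+n\kappa_j. \tag{6}$$

Opacity gives $\kappa_{j+1}\le(\ln2+n\kappa_j)/(Tn)$. Since $\kappa_0\le b$,

$$\kappa_k\le bT^{-k}+\frac{\ln2}{n(T-1)}\le\frac{1/4+\ln2}{n}\le\frac1n.$$

By (4), $v_k\le1/\sqrt{2n}$. Let $r$ decrease to $\mathrm{Dis}(n)$. □

An improper learner leaves $\mathcal H$, so this step cannot be iterated. A single step still gives a useful bound.

**Lemma 4.3.** *Under Assumption 2.3, if $\mathcal H$ is finite and $K=\ln(2|\mathcal H|)$, then*

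$$\omega(\Lambda)\le2\,\mathrm{Imp}(n)+\sqrt{\frac{\ln2}{2\Lambda}}+\frac{\sqrt{nK/2}}{\Lambda}.$$

**Proof:** Fix a $\Lambda$-opaque prior and $r>2\,\mathrm{Imp}(n)$. Let $W_0$ be a pair $(\sigma,h)$ that attains $\|P_\theta-P_\pi\|$. Construct $W_1$, and define $v_j$ and $\kappa_j$, as in the preceding proof. Conditioning on $W_0$ shows that $v_0\ge v(\pi)$.

Since $I(W_0;\theta)\le K$, opacity gives $\kappa_0\le K/\Lambda$. By (6) and opacity again,

$$\kappa_1\le\frac{\ln2}{\Lambda}+\frac{nK}{\Lambda^2}.$$

By Lemma 3.2, inequality (5) holds for $j=0$ with a classifier $\hat h$ that need not lie in $\mathcal H$. By (1), its left side is at most $\sqrt{\kappa_1/2}$. Hence $v(\pi)\le r+\sqrt{\kappa_1/2}$, which gives the result. □

# 5 Simultaneous Estimation from Learning

We now show that if opaque priors have small spread, then simultaneous estimation is possible. Combined with Section 4, this gives the main results.

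## 5.1 Preliminaries

We first reduce the problem to priors.

**Lemma 5.1.** *If for every prior some estimator satisfies $E\sup_h|f[\vec s(m),h]-P_\theta\ell_h|\le\epsilon$, then $\mathrm{Est}(m)\le\epsilon$.*

**Proof:** See the Appendix.

Let $\pi^{(t)}$ be the posterior after $t$ samples. The chain rule for mutual information, used as in [19], presents an alternative for any message. If the message says much about the next sample, then that sample reveals much of the message. If it says little, Lemma 4.1 shortens it. Either way, the message can be withdrawn gradually. (For other information-theoretic bounds on convex models, see [20].)

**Lemma 5.2.** *Let $\phi:\mathcal P\to\mathbb R$ be convex and $1$-Lipschitz for $\|\cdot\|$, and let $p=1/(\Lambda+1)$. For every prior and every integer $t\ge0$,*

$$E\phi(P_\theta)-E\phi(P_{\pi^{(t)}})\le(1+tp)\,\omega(\Lambda)+\sqrt{\Lambda b(1-p)^t/2}.$$

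**Proof:** See the Appendix.

Lemma 5.2 does not directly bound the estimation error, since the distance to the estimate is not a function fixed in advance. We apply it to a sequence of functions that interpolate between $\|\cdot\|$ and the Kullback–Leibler divergence; such interpolations are studied in [21]. This gives part (i) below. Part (ii) uses more samples and loses less accuracy.

**Lemma 5.3.** *Let $\Lambda$, $T$, and $k$ be positive integers.*

*(i) If $J=\lceil\log_2(4\Lambda b)\rceil$, then $\mathrm{Est}(4J^2\Lambda)\le5J^2\omega(\Lambda)+J/\sqrt{2\Lambda}$.*

*(ii) $\mathrm{Est}(kT\Lambda)\le2^{k+1}\omega(\Lambda)+\sqrt{\Lambda b/(2T^k)}$.*

**Proof:** See the Appendix.

## 5.2 The Converse Theorems

**Theorem 5.1.** *Let $\mathcal H$ be countable with losses in $[0,1]$, and let Assumptions 2.1 and 2.2 hold. For every $n\ge1$, with $J=\lceil\log_2(8nb)\rceil$,*

$$\mathrm{Est}(8J^2n)\le5J^3\,\mathrm{Dis}(n)+\frac{4J^2}{\sqrt n}. \tag{7}$$

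*Also, for every integer $k\ge2$, with $T=\lceil(2n^2b)^{1/(k-1)}\rceil$,*

$$\mathrm{Est}(kT^2n)\le2^{k+1}\Big(k\,\mathrm{Dis}(n)+\frac1{\sqrt n}\Big). \tag{8}$$

**Proof:** Lemma 4.2 gives $\omega(2n)\le J\,\mathrm{Dis}(n)+1/\sqrt{2n}$. Insert this in Lemma 5.3(i) with $\Lambda=2n$. Since $J\ge3$, we have $5J^2/\sqrt2+J/2\le4J^2$, and (7) follows.

For (8), note that $T\ge2$ and $T^k\ge4nb$. Insert Lemma 4.2 in Lemma 5.3(ii) with $\Lambda=Tn$. The last term there is at most $1/(2\sqrt n)$, and $2^{k+1}/\sqrt2+1/2\le2^{k+1}$. □

**Theorem 5.2.** *Let $\mathcal H$ be countable, and let Assumptions 2.1–2.3 hold. For every $n\ge1$, with $J=\lceil\log_2(8nb)\rceil$,*

$$\mathrm{Prop}(n)\le2\,\mathrm{Est}(n)\qquad\text{and}\qquad\mathrm{Est}(8J^2n)\le10J^3\,\mathrm{Prop}(n)+\frac{4J^2}{\sqrt n}.$$

*Moreover, for every $\alpha>0$ there is a constant $C_\alpha$, depending only on $\alpha$, such that*

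$$\mathrm{Est}(m)\le C_\alpha\big(\mathrm{Prop}(n)+n^{-1/2}\big)\quad\text{whenever } m\ge C_\alpha\,n\,(nb)^\alpha.$$

**Proof:** Combine Theorem 5.1 with Lemmas 3.1 and 3.2. For the last statement, take $k=1+\lceil4/\alpha\rceil$ in (8). □

The hypothesis of Theorem 5.2 concerns a single learner for the whole of $\mathcal H$. Its conclusion supplies one set of estimates that serves every subclass and every penalty, even those chosen after the data have been seen. Minimizing the penalized estimate over the subclass loses at most twice the estimation error. Under Assumptions 2.1–2.3, proper learning rates therefore pass to subclasses, up to logarithmic factors and the $n^{-1/2}$ term.

**Theorem 5.3.** *Let $\mathcal H$ be finite, let $K=\ln(2|\mathcal H|)$, and let Assumptions 2.1–2.3 hold. Suppose that $\epsilon>0$ and $\mathrm{Imp}(n)\le\epsilon$. Put*

$$\Lambda=\Big\lceil\frac{\sqrt{nK}}{\epsilon}+\frac1{\epsilon^2}\Big\rceil,\qquad J=\lceil\log_2(4\Lambda b)\rceil.$$

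*Then $\mathrm{Est}(4J^2\Lambda)\le18J^2\epsilon$.*

**Proof:** Lemma 4.3 gives $\omega(\Lambda)\le3.3\,\epsilon$. Apply Lemma 5.3(i). □

The quantity $\sqrt{nK}/\epsilon$ is the geometric mean of $n$ and the sample size $K/\epsilon^2$ of the union bound.

## 5.3 Two Consequences

A learner for noise-free data already yields estimation under arbitrary noise. We form a list by trying every labeling of a sample, as in [13].

**Corollary 5.1.** *Let $\mathcal H$ be a countable class of classifiers, let $\mathcal Q$ be convex, and let $\mathcal P(\mathcal Q)$ satisfy Assumption 2.2. Suppose that a proper learner has expected error at most $\epsilon>0$ from $n$ samples whenever the inputs have a law in $\mathcal Q$ and are labeled by a member of $\mathcal H$. Put $N=n+\lceil n/\epsilon^2\rceil$ and $J=\lceil\log_2(8Nb)\rceil$. Then, over $\mathcal P(\mathcal Q)$,*

$$\mathrm{Est}(8J^2N)\le15J^3\epsilon.$$

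**Proof:** The learner's outputs on the $2^n$ labelings of $n$ inputs satisfy Lemma 3.3 with $K=n\ln2$. Hence $\mathrm{Dis}(N)\le2.6\,\epsilon$. Apply (7), using $N^{-1/2}\le\epsilon$ and $J\ge3$. □

Next, let $X$ be a standard Borel space with a known input distribution $Q$. Let $\mathcal E$ be a class of regression functions $\eta(x)=P[y=1\mid x]$. Write $\mathrm{Class}(n)$ for the minimax expected excess error over the Bayes classifier, and $\mathrm{Reg}(n)$ for the minimax expected $L_1(Q)$ error in estimating $\eta$.

**Corollary 5.2.** *If $\mathcal E$ is convex and closed under $\eta\mapsto1-\eta$, then, with $J=\lceil\log_2(8n)\rceil$,*

$$\mathrm{Class}(n)\le2\,\mathrm{Reg}(n)\qquad\text{and}\qquad\mathrm{Reg}(8J^2n)\le20J^3\,\mathrm{Class}(n)+\frac{8J^2}{\sqrt n}.$$

**Proof:** The first inequality is the plug-in bound [10, Theorem 2.2]. For the second, let $\mathcal H$ consist of the indicators of a countable generating algebra. It is $L_1(Q)$-dense among all classifiers, so $\mathrm{Prop}=\mathrm{Class}$. The distributions corresponding to $\eta$ and $\eta'$ are at distance

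$$\sup_h\Big|\int(\eta-\eta')(1-2h)\,dQ\Big|=\|\eta-\eta'\|_{L_1(Q)}.$$

Assumption 2.2 holds with $b=1$, taking $\mu$ to be the product of $Q$ and a fair coin.

Given a simultaneous estimate, choose from a countable dense subset of $\mathcal E$ a function whose errors are nearly closest to that estimate in the supremum norm. The triangle inequality gives $\mathrm{Reg}(m)\le2\,\mathrm{Est}(m)$. Now apply Theorem 5.2. □

No entropy or smoothness condition on $\mathcal E$ is required.

## 5.4 The Assumptions Are Needed

In the examples, $d\ge2$, and $\mathbb F$ is a field with $q$ elements, where $d^2\le q\le2d^2$. All spaces are finite, and we take $b=\ln(2|X|)$.

**Example 5.1.** Neither convexity nor label symmetry can be dropped from Theorem 5.2.

Let $X=\mathbb F^2$. For each polynomial $u$ of degree at most $d$, let $Q_u$ be uniform on the graph of $u$, and let $h_u$ be the indicator of that graph. Let $\mathcal H$ contain all of the $h_u$ and the two constants. If $u'\ne u$, then $Q_{u'}h_u\le d/q$.

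Draw $u$ uniformly, and label every point 0. Given $d$ samples with first coordinates $a_1,\dots,a_d$, the posterior of $u$ is invariant under addition of $\prod_i(t-a_i)$. The two polynomials paired in this way give errors that differ by at least $1-d/q$ at $h_u$. Hence

$$\mathrm{Est}(d)\ge\tfrac12(1-d/q) \tag{9}$$

for every family that contains these distributions.

The family of all distributions whose marginal is some $Q_u$ is label-symmetric but not convex. Under each $Q_u$, every hypothesis is within $d/q$ of a constant, so predicting the majority label gives $\mathrm{Prop}(n)\le d/q+n^{-1/2}$.

The mixtures of the $Q_u$ with all labels 0 form a family that is convex but not label-symmetric. For it, $\mathrm{Prop}(n)=0$.

In both cases $b=O(\ln d)$, so (9) contradicts the conclusion of Theorem 5.2 when $d$ is large. □

**Example 5.2.** Properness cannot be dropped, and the exponent of $K$ in Theorem 5.3 is sharp.

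The construction adapts Blom's key distribution scheme [22]; it also resembles the equality protocol in [23]. Let $u(t,t')$ range over the symmetric polynomials of degree at most $d$ in each variable. A point of $X$ is a pair $(a,w)$, where $a\in\mathbb F$ and $w$ is a univariate polynomial of degree at most $d$. Let $Q_u$ be the law of $(a,u(a,\cdot))$ for uniform $a$, and let $h_u$ be the indicator of its support. Take $\mathcal H=\{h_u\}$ and $\mathcal P=\mathcal P(\mathcal Q)$, where $\mathcal Q$ consists of all mixtures $Q=\sum_u\beta_uQ_u$.

Again $Q_{u'}h_u\le d/q$ for $u'\ne u$. Adding $\prod_i(t-a_i)(t'-a_i)$ to $u$ leaves $d$ samples unchanged, so (9) holds.

For $x=(a,w)$, let $g_x$ be the classifier that accepts $(a',w')$ exactly when $w(a')=w'(a)$. Suppose that $x$ is drawn from $Q_u$. By symmetry of $u$, we have $g_x\ge h_u$. For $u'\ne u$, the polynomial $u-u'$ vanishes on at most a fraction $2d/q$ of $\mathbb F^2$, so $E\,Q_{u'}g_x\le2d/q$. Consequently $E\,Q|g_x-h_u|\le2d/q$. Also, $Qh_u\le\beta_u+d/q$.

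Form the list $\{0,g_{x_1},\dots,g_{x_n}\}$ from $n$ samples. With probability $1-(1-\beta_u)^n$, one of them comes from the component $Q_u$. The expected distance from $h_u$ to the list is therefore at most $2d/q+\beta_u(1-\beta_u)^n$. By (3),

$$\mathrm{Imp}(2n)\le\frac{2d}{q}+\frac1n+\sqrt{\frac{\ln(n+1)}{2n}}.$$

At any fixed accuracy, improper learning needs a bounded number of samples as $d$ grows. Estimation to accuracy below $1/4$ needs more than $d$ samples, while $K=O(d^2\ln d)$. □

**Example 5.3.** The dependence on $b$ cannot be removed.

Let $r\ge2$, $d=r^2$, and $B=4^r$. Fix univariate polynomials $u_1,\dots,u_B$ of degree at most $d$. An observation consists of $B$ independent blocks. Block $i$ contains a uniform point of the graph of $u_i$ and an independent hint. The hint equals $u_i$ with probability $1/r$ and is blank otherwise.

Let $\mathcal Q$ consist of all mixtures of these distributions, and let $\mathcal P=\mathcal P(\mathcal Q)$. Let $\mathcal H$ contain the constant 0 and the indicators $h_{i,u}$ that the point in block $i$ lies on the graph of $u$. Here $\ln b=\Theta(r)$.

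Form a list containing 0 and every $h_{i,u}$ named by a hint in $n$ samples. If the event $u_i=u$ has mixture weight $\beta$, the expected distance from $h_{i,u}$ to the list is at most $d/q+\beta(1-\beta/r)^n$. Thus

$$\mathrm{Prop}(2n)\le\frac dq+\frac rn+\sqrt{\frac{\ln(Bn+1)}{2n}}.$$

Now draw the $u_i$ independently and uniformly, and label every point 0. In $r^2$ samples, a given block has no hint with probability $(1-1/r)^{r^2}\ge4^{-r}$. Some block therefore has no hint with probability at least $1-1/e$. Applying the argument for (9) to the first such block gives $\mathrm{Est}(r^2)>1/5$.

At a fixed accuracy below $1/5$ and for large $r$, proper learning takes $O(r)$ samples and estimation takes more than $r^2$. The ratio is at least of order $\ln b$. □

# 6 Concluding Remarks

For convex, label-symmetric families of finite information radius, finding one nearly optimal hypothesis in a countable class is about as hard as estimating the errors of all of them. The distribution-free equivalence between learning and uniform estimation thus extends to these families, up to logarithmic factors. The extension requires that the learner be proper and that arbitrary estimators be admitted, as proposed in [1].

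Three questions remain. First, Example 5.3 forces only one factor of $\ln b$ in the sample size, and we do not know the best powers of $J$ in Theorem 5.2. Second, our theorems say nothing about families of infinite information radius. Third, our estimator depends on $\mathcal P$ and is obtained by a minimax argument. It would be useful to have an explicit procedure that attains the same bounds by calling the learner as a subroutine.

# Appendix

We use the following fact several times. If $\psi$ is continuous on a finite-dimensional simplex, then the convex hull of its graph is compact. Its lower convex and upper concave envelopes are therefore semicontinuous, hence measurable, and their values are attained by finite convex combinations. Every decomposition $\pi=\sum_w\alpha_w\pi_w$ of a prior arises from a finite-valued message with joint probabilities $\alpha_w\pi_w(i)$.

**Proof of Lemma 4.1.** First suppose that $W=\theta$. Let $\iota(\pi)=I(\theta;s)$, regarded as a function on the simplex. It is continuous. To see this, apply (2) with $\nu$ equal to the average of $P_1,\dots,P_M$, so that all densities are bounded by $M$, and use dominated convergence.

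For any message $Z$, the chain rule gives

$$I(Z;s)=\iota(\pi)-E\,\iota(\pi_Z),\qquad I(Z;\theta)=H(\pi)-E\,H(\pi_Z).$$

With $\psi=\Lambda\iota-H$, it follows that

$$\Lambda I(Z;s)-I(Z;\theta)=\psi(\pi)-E\,\psi(\pi_Z). \tag{10}$$

Let $\check\psi$ be the lower convex envelope of $\psi$. By (10) and Jensen's inequality, every prior at which $\psi=\check\psi$ is $\Lambda$-opaque.

Choose a finite-valued message $V$ with $E\psi(\pi_V)=\check\psi(\pi)$. Since

$$\check\psi(\pi)\le E\check\psi(\pi_V)\le E\psi(\pi_V)=\check\psi(\pi),$$

we have $\psi(\pi_V)=\check\psi(\pi_V)$ almost surely. Thus $\pi_V$ is $\Lambda$-opaque, and

$$E\|P_\theta-P_V\|=E\,v(\pi_V)\le\omega(\Lambda).$$

Also $E\psi(\pi_V)\le\psi(\pi)$, so (10) yields $I(V;\theta)\le\Lambda I(V;s)\le\Lambda I(\theta;s)$.

For a general finite-valued $W$, apply this result to the prior whose index is $W$ and whose list consists of the distributions $P_w$. These belong to $\mathcal P$ by Assumption 2.1. We obtain $V$, generated from $W$, with $I(V;W)\le\Lambda I(W;s)$ and $E\|P_W-E[P_W\mid V]\|\le\omega(\Lambda)$. Finally, $I(V;\theta)\le I(V;W)$ and $E[P_W\mid V]=P_V$. □

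**Proof of Lemma 5.1.** We use Fan's minimax theorem [24] in the following form. Let $\mathcal F$ be a compact convex subset of a Hausdorff topological vector space, and let $\Pi$ be convex. If $R:\mathcal F\times\Pi\to\mathbb R$ is convex and lower semicontinuous in its first argument and affine in its second, then $\min_{\mathcal F}\sup_\Pi R=\sup_\Pi\min_{\mathcal F}R$.

Let $\mathcal F$ consist of the families $(f_h)_{h\in\mathcal H}$ with $f_h\in L_\infty(\mu^m)$ and $0\le f_h\le1$. It is compact in the product of the weak-star topologies. By Assumption 2.2, each $P^m$ has a density with respect to $\mu^m$.

The risk $E\sup_h|f_h-P\ell_h|$ is the supremum of the expressions

$$\sum_j\sigma_j\int_{A_j}(f_{h_j}-P\ell_{h_j})\,dP^m$$

over finite measurable partitions $(A_j)$, signs $\sigma_j$, and hypotheses $h_j$. Each expression is affine and continuous in $f$, so the risk is convex and lower semicontinuous.

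Take $\Pi$ to be the finitely supported probability measures on $\mathcal P$. Truncating an estimator to $[0,1]$ and averaging out its randomization do not increase its risk, so the lemma follows. □

**Proof of Lemma 5.2.** Write $\omega=\omega(\Lambda)$. For $a>0$, define

$$F_a(\pi)=\sup_W\big\{E\phi(P_W)-a\,I(W;\theta)\big\},$$

where $W$ ranges over finite-valued messages. This equals the upper concave envelope of $\pi\mapsto\phi(P_\pi)+aH(\pi)$, minus $aH(\pi)$, so it is measurable. Lemma 4.1 with $W=\theta$, together with (4), gives

$$E\phi(P_\theta)-\omega-a\Lambda b\ \le\ F_a(\pi)\ \le\ \phi(P_\pi)+\frac1{8a}. \tag{11}$$

We claim that

$$E\,F_{a/(1-p)}(\pi^{(1)})\ge F_a(\pi)-p\omega. \tag{12}$$

Fix $W$, put $\kappa=I(W;s)$, and take $V$ from Lemma 4.1. Toss an independent coin that shows heads with probability $p$. Let $Z$ report the coin, together with $V$ after heads and $W$ after tails.

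Since $I(W;\theta\mid s)=I(W;\theta)-\kappa$ and $I(V;\theta\mid s)\le I(V;\theta)\le\Lambda\kappa$, we have

$$I(Z;\theta\mid s)\le p\Lambda\kappa+(1-p)\big(I(W;\theta)-\kappa\big)=(1-p)\,I(W;\theta).$$

Convexity and the Lipschitz property of $\phi$ give

$$E\phi\big(E[P_\theta\mid Z,s]\big)\ge E\phi(P_Z)\ge E\phi(P_W)-p\omega.$$

Given $s$, the variable $Z$ is a message for the prior $\pi^{(1)}$. Using it in the definition of $F_{a/(1-p)}(\pi^{(1)})$, and then taking the supremum over $W$, proves (12).

Iterate (12) $t$ times and apply (11) at both ends. The result is

$$E\phi(P_\theta)-E\phi(P_{\pi^{(t)}})\le(1+tp)\omega+a\Lambda b+\frac{(1-p)^t}{8a}.$$

Now minimize over $a$. □

**Proof of Lemma 5.3.** Write $\omega=\omega(\Lambda)$. After $t$ samples, the estimator $f[\vec s(t),h]=P_{\pi^{(t)}}\ell_h$ has average risk $E\,v(\pi^{(t)})$. By Lemma 5.1, it suffices to bound this quantity for every prior.

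**(i):** Put $t=2J(\Lambda+1)$. Then $(1-p)^t\le4^{-J}\le(4\Lambda b)^{-2}$, so the bound in Lemma 5.2 is at most

$$\gamma:=(2J+1)\omega+\frac1{\sqrt{32\Lambda}}.$$

For $a>0$ and a probability measure $\nu$ on $S$, define

$$\phi_{\nu,a}(P)=\inf_U\big\{\|P-U\|+a\,D(U\|\nu)\big\},\qquad G_a(\pi)=\inf_\nu\sum_i\pi_i\,\phi_{\nu,a}(P_i).$$

Here $U$ and $\nu$ range over all probability measures on $S$, not only those in $\mathcal P$. The function $\phi_{\nu,a}$ is convex and $1$-Lipschitz, with values in $[0,1]$. As an infimum of linear functions, $G_a$ is upper semicontinuous.

Taking $\nu=\mu$ and $U=P_i$ bounds $G_a$ from above. In the other direction, (1) gives $\|P-\nu\|\le\phi_{\nu,a}(P)+1/(8a)$, and the triangle inequality gives $v(\pi)\le2E\|P_\theta-\nu\|$. Hence

$$G_a(\pi)\le ab\qquad\text{and}\qquad v(\pi)\le2G_a(\pi)+\frac1{4a}. \tag{13}$$

We claim that

$$E\,G_{2a}(\pi^{(t)})\le G_a(\pi)+\gamma. \tag{14}$$

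Fix $\nu$ and $\delta>0$, and abbreviate $\phi_{\nu,a}$ to $\phi$. For each $i$, choose $U_i$ attaining $\phi(P_i)$ to within $\delta$. Let $\bar U=\sum_i\pi^{(t)}_iU_i$, and put

$$A=E\|P_\theta-U_\theta\|,\qquad B=a\,E\,D(U_\theta\|\bar U),\qquad C=a\,E\,D(\bar U\|\nu).$$

Applying (2) conditionally on the sample gives $A+B+C\le E\phi(P_\theta)+\delta$. Using $\bar U$ in the definition of $\phi(P_{\pi^{(t)}})$, with Jensen's inequality for $\|\cdot\|$, gives $E\phi(P_{\pi^{(t)}})\le A+C$. Subtracting, and applying Lemma 5.2, we find that $B\le\gamma+\delta$.

Now use $\bar U$ as the reference measure in $G_{2a}(\pi^{(t)})$, keeping the same $U_i$. This yields

$$E\,G_{2a}(\pi^{(t)})\le A+2B\le E\phi(P_\theta)+\gamma+2\delta.$$

Taking the infimum over $\nu$ and $\delta$ proves (14).

Iterate (14) $J$ times and apply (13):

$$E\,v(\pi^{(Jt)})\le2J\gamma+2ab+\frac{2^{-J}}{4a}.$$

For the best $a$, the last two terms sum to $\sqrt{2b\,2^{-J}}\le1/\sqrt{2\Lambda}$. Since $J\ge2$,

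$$E\,v(\pi^{(Jt)})\le2J(2J+1)\omega+\frac{J/2+1}{\sqrt{2\Lambda}}\le5J^2\omega+\frac J{\sqrt{2\Lambda}}.$$

Finally, $Jt\le4J^2\Lambda$.

**(ii):** Define

$$\Phi_a(\pi)=\inf_W\big\{E\|P_\theta-P_W\|+a\,I(W;\theta)\big\},$$

where $W$ ranges over finite-valued messages. This is $aH$ plus the lower convex envelope of $v-aH$. By Lemma 4.1 and (4),

$$\Phi_a(\pi)\le\omega+a\Lambda b\qquad\text{and}\qquad v(\pi)\le\Phi_a(\pi)+\frac1{8a}. \tag{15}$$

Fix $W$, and let $\tau$ be uniform on $\{0,\dots,T\Lambda-1\}$ and independent of everything else. By the chain rule,

$$I\big(W;s_{\tau+1}\mid\tau,\vec s(\tau)\big)=\frac{I(W;\vec s(T\Lambda))}{T\Lambda}\le\frac{I(W;\theta)}{T\Lambda}.$$

Let $P'=E[P_\theta\mid W,\tau,\vec s(\tau)]$. Since $P'-P_W$ is a conditional expectation of $P_\theta-P_W$, we have $E\|P_\theta-P'\|\le2E\|P_\theta-P_W\|$.

For each value of $(\tau,\vec s(\tau))$, apply Lemma 4.1 to the message $W$ under the prior $\pi^{(\tau)}$. Averaging the resulting bounds gives

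$$E\,\Phi_{2Ta}(\pi^{(\tau)})\le2E\|P_\theta-P_W\|+\omega+2a\,I(W;\theta).$$

Hence $E\,\Phi_{2Ta}(\pi^{(\tau)})\le2\Phi_a(\pi)+\omega$.

Repeat this step $k$ times, using at most $kT\Lambda$ samples in all. By (15), the expected spread of the final posterior is at most

$$2^k(2\omega+a\Lambda b)+\frac1{8a(2T)^k}.$$

Minimizing over $a$ completes the proof. □
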